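\documentclass{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Sub}{Sub}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\title{On the optimal approximation of convex envelopes\\ of bilinear terms over arbitrary domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine the effort needed to approximate the convex envelope of $f(x,y)=xy$ over an arbitrary compact subset of a fixed box, with error measured by the Hausdorff distance of epigraphs. Our algorithm solves $O(N)$ bound-tightening subproblems, each an exact minimization of a linear function over a stripe of the domain. It returns $O(N)$ linear cuts and an enclosing, possibly disconnected, polygonal domain with $O(N)$ vertices. Both have error $O(\log N/N^2)$, whereas orthogonal polygons cannot guarantee an error of smaller order than $1/N$. Our rate, including the logarithm, is worst-case optimal for cuts, for vertices, and for the subproblems of any deterministic algorithm. It holds for every bivariate $C^2$ function whose Hessian is indefinite throughout the box. In fixed dimension $d\ge2$, we treat quadratic functions and $C^2$ functions with nonsingular Hessian. The worst-case number of points needed to generate the envelope up to error $\eps$ has order $\eps^{-d/2}$, $\eps^{-(d-1)/2}\sqrt{\log(1/\eps)}$, or $\eps^{-(d-1)/2}$, according as the Hessian has zero, one, or several nonpositive eigenvalues.

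\medskip
\noindent\textbf{Keywords:} Convex envelopes $\cdot$ Bilinear terms $\cdot$ Nonconvex domains $\cdot$ Bound tightening $\cdot$ Polyhedral approximation
\end{abstract}

\section{Introduction}

Global optimization solvers usually relax a product $xy$ by its envelopes over a box \cite{McC}. The remaining constraints of the problem confine $(x,y)$ to a smaller set $X$, the projection of the feasible region, and the envelope over $X$ can be much stronger. However, $X$ may be nonconvex, disconnected, and very irregular. It is also known only implicitly, so that every piece of information about it costs an optimization subproblem.

Envelopes over convex polygons were described by Locatelli \cite{Loc}. M\"uller, Serrano, and Gleixner \cite{MSG} obtain such polygons by optimizing over a linear relaxation in directions that need not be axis-parallel. Two recent works retain the nonconvexity of $X$. Zhu, He, and Tawarmalani \cite{ZHT} enclose it in unions of boxes and prove that the resulting relaxations converge. G\"o\ss, Krause, Kuchlbauer, and Kuen \cite{GKKK} compute the envelope of $xy$ over any simple polygon, and they enclose $X$ in an orthogonal polygon by optimization-based bound tightening on stripes. They leave open how the strength of such relaxations trades off against the work invested in the polygon. We settle this question in the worst case, up to constant factors.

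Known techniques suggest that effort $N$ yields an error of order $1/N$. Orthogonal polygons with $N$ vertices cannot do better, even if $X$ is a triangle (Proposition~\ref{prop:ortho}). The bounds of Dudley \cite{Dud} and Bronshteyn and Ivanov \cite{BI} for convex bodies in $\R^3$ give the same order, as does their area-sensitive refinement \cite{AFM} when the area is of order one. A convex planar set can be approximated within $O(N^{-2})$ by the sandwich algorithm \cite{Rote}, but a general compact set cannot.

We show that the envelope can nevertheless be approximated at nearly this rate, with no regularity assumption on $X$. For the Hausdorff distance of epigraphs, the optimal worst-case error is
\[
\Theta\bigl(\log N/N^2\bigr).
\]
Here $N$ may count linear cuts, vertices of an enclosing polygonal domain (possibly disconnected), or subproblems solved exactly by a deterministic algorithm (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The optimal algorithm uses stripe subproblems as in \cite{GKKK}, but with diagonal stripes and adaptively tilted objectives. It runs in $O(\log N)$ parallel rounds. It applies to all bivariate $C^2$ functions whose Hessian is indefinite throughout the box, such as $y/x$ for $x>0$.

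The gain extends to every fixed dimension $d\ge2$, where the general bounds \cite{Dud,BI} are $O(\eps^{-d/2})$. Let $f$ be quadratic or have a continuous nonsingular Hessian. Theorem~\ref{thm:tri} gives the exact worst-case order of the number of points that generate its envelope up to error $\eps$. One nonpositive eigenvalue lowers the exponent to $(d-1)/2$, and a factor $\sqrt{\log(1/\eps)}$ appears precisely when there is no second one. For quadratic functions with a nonpositive eigenvalue, $(d-1)/2$ is also the exponent for the number of cuts (Theorem~\ref{thm:cuts}).

Two ideas in the proofs come from earlier work. We count monotone pairs through the sum of their components, following Minty \cite{Minty}. In Lemma~\ref{lem:one}, we pack large sets directly and small sets through their polars, following Arya, da Fonseca, and Mount \cite{AFM}. The new ingredients are a reduction to logarithmically many families of touching paraboloids, a way to share points among these families, and a matching multiscale lower bound.

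Section~\ref{sec:pre} fixes the model and proves the reduction. Section~\ref{sec:alg} gives the algorithm, Section~\ref{sec:low} the lower bounds, and Section~\ref{sec:high} the results in higher dimensions.

\section{Problem description and preliminaries}\label{sec:pre}

We begin with the class of functions and the measures of strength and effort.

\begin{assumption}\label{ass}
The set $B\subseteq\R^d$, $d\ge2$, is a full-dimensional compact box. The function $f$ is quadratic, or it is $C^2$ with nonsingular Hessian at every point of $B$. We write $r$ for the number of nonpositive eigenvalues of the Hessian, which is constant on $B$.
\end{assumption}

This assumption is in force throughout. A \emph{domain} is a nonempty compact set $X\subseteq B$. Implicit constants depend on $f$ and $B$, but never on $X$ or $\eps$. We take $\eps>0$ sufficiently small and set
\[
k:=\lceil\log_2(1/\eps)\rceil+1,
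\qquad\text{so that}\qquad \eps/4<2^{-k}\le\eps/2
\quad\text{and}\quad k\eps\le1.
\]

\begin{definition}[Relaxation]
The epigraph of the convex envelope of $f$ over $X$ is the closed convex set
\[
E(X):=\conv\{(z,\zeta):z\in X,\ \zeta\ge f(z)\}.
\]
A \emph{relaxation} is a closed convex set $R\supseteq E(X)$. Its \emph{error} is the Hausdorff distance between $R$ and $E(X)$. If $R$ is a polyhedron, its defining inequalities are called \emph{cuts}.
\end{definition}

By separation, the error is the largest loss in the lower bound over all linear objectives of unit norm that are bounded below on $E(X)$.

\begin{definition}[Generating set]
A \emph{test function} has the form $h(z)=tf(z)-\alpha^\top z$ with $t\ge0$ and $t^2+|\alpha|^2\le1$. A finite set $Y\subseteq X$ is \emph{$\eps$-generating} if $\min_Yh\le\min_Xh+\eps$ for every test function $h$.
\end{definition}

\begin{remark}\label{rem:cuts}
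Equivalently, $E(X)$ lies within distance $\eps$ of $E(Y)$. This is an additive version of the kernels of \cite{AHV}. The polyhedron $E(Y)+[-\eps,\eps]^{d+1}$ is then a relaxation with error $O(\eps)$ and $O(|Y|)$ vertices. For $d=2$, Euler's formula shows that it has $O(|Y|)$ facets.
\end{remark}

\begin{definition}[Polygonal domain, subproblem]
Let $d=2$. A \emph{polygonal domain with $n$ vertices} is the union of a simplicial complex in $B$ with $n$ vertices. Simple $n$-gons are examples. A \emph{linear subproblem} minimizes a linear function over the intersection of $X$ with a box and a closed stripe. Its \emph{answer} is an arbitrary optimal point or a report of infeasibility.
\end{definition}

We now replace test functions by simpler ones. Call a box $B'\subseteq B$ a \emph{patch of type $m$} if there are affine coordinates $z=(\xi_z,\eta_z)\in\R^m\times\R^{d-m}$ and a constant $L$ such that $B'\subseteq[0,1]^d$ in these coordinates and
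\begin{equation}\label{eq:patch}
f(z)\le f(p)+\nabla f(p)^\top(z-p)+\tfrac L2|\xi_z-\xi_p|^2
\qquad(p,z\in B').
\end{equation}
For $f=xy$, the whole unit square is a patch of type $1$, with $\xi=(x+y)/2$ and $\eta=(x-y+1)/2$.

\begin{lemma}\label{lem:patch}
If $d-r\le m\le d$, then $B$ can be subdivided into finitely many patches of type $m$. If $f$ is quadratic, one patch suffices.
\end{lemma}
\begin{proof}
At $z_0\in B$, take coordinates along the eigenvectors of the Hessian, with $\eta$ belonging to nonpositive eigenvalues. For large $L$, the function $f-\frac L2|\xi|^2$ is concave everywhere if $f$ is quadratic. Otherwise its Hessian is negative definite near $z_0$. Concavity gives \eqref{eq:patch}. By compactness, all boxes of a sufficiently fine grid are patches after translating and scaling the coordinates.
\end{proof}

A union of $\eps$-generating sets for the nonempty sets $X\cap B'$ is $\eps$-generating for $X$. For upper bounds on generating sets, we may therefore assume that $X$ lies in one patch. We enlarge $L$ so that it also bounds the absolute values of all partial derivatives of all test functions there.

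\begin{definition}[Contact]
For $w\in[-1,1]^{d-m}$ and $b\in[-1,2]^m$, let
\[
q_{w,b}(z):=w^\top\eta_z+\tfrac12|\xi_z-b|^2.
\]
A \emph{contact} with \emph{weight} $w$ is a triple $\gamma=(w,b,p)$ such that $p$ minimizes $q_{w,b}$ over $X$. Its \emph{excess} is
\begin{equation}\label{eq:excess}
D_\gamma(z):=q_{w,b}(z)-q_{w,b}(p)
=w^\top(\eta_z-\eta_p)+(\xi_p-b)^\top(\xi_z-\xi_p)+\tfrac12|\xi_z-\xi_p|^2.
\end{equation}
The contact is \emph{normal} if $D_\gamma(z)\ge\frac14|\xi_z-\xi_p|^2$ on $X$ and, when $m<d$, $\|w\|_\infty\in\{2^{-1},\dots,2^{-k}\}$.
\end{definition}

For any two triples $\gamma=(w,b,p)$ and $\gamma'=(w',b',p')$, expanding the squares gives
\begin{equation}\label{eq:sym}
D_\gamma(p')+D_{\gamma'}(p)=(b-b')^\top(\xi_p-\xi_{p'})-(w-w')^\top(\eta_p-\eta_{p'}).
\end{equation}

\begin{lemma}\label{lem:red}
If a finite set $Y\subseteq X$ satisfies $\min_YD_\gamma\le C\eps$ for every normal contact $\gamma$, then $Y$ is $L(4C+3)\eps$-generating.
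\end{lemma}
\begin{proof}
Let $p$ minimize a test function $h$ over $X$. Put $(\sigma,w):=\nabla h(p)/L$, $b:=\xi_p-\sigma$, and $\gamma:=(w,b,p)$. By \eqref{eq:patch},
\begin{equation}\label{eq:dom}
h(z)-h(p)\le L\,D_\gamma(z).
\end{equation}
Thus $\gamma$ is a contact, and it suffices to show $\min_YD_\gamma\le(4C+3)\eps$. Only the cases $d-m\le2$ will be used, and we assume this here and below.

If $m<d$ and $\|w\|_\infty<2^{1-k}$, replace $w$ by $2^{1-k}$ times the first unit vector, and replace $p$ by a minimizer for the new weight. The change in $q_{w,b}$ has oscillation at most $3\eps$ on $X$. Hence the old excess is at most the new one plus $3\eps$.

Now choose $\theta\in(\frac14,\frac12]$ with $\theta\|w\|_\infty\in\{2^{-1},\dots,2^{-k}\}$, or $\theta=\frac12$ if $m=d$. The triple $\gamma':=(\theta w,\ \xi_p+\theta(b-\xi_p),\ p)$ satisfies
\begin{equation}\label{eq:shrink}
D_{\gamma'}(z)=\theta D_\gamma(z)+\tfrac{1-\theta}2|\xi_z-\xi_p|^2.
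\end{equation}
So $\gamma'$ is a normal contact, and $D_\gamma\le4D_{\gamma'}$ on $X$.
\end{proof}

\section{Computation of relaxations for the bivariate case}\label{sec:alg}

In this section, $d=2$ and $r=1$, which includes the bilinear term. We work on a patch of type $1$. The relevant weights form the set $W:=\{\pm2^{-1},\dots,\pm2^{-k}\}$. For an interval $I$, we use the linear subproblem
\[
\Sub(I,w,\sigma):\qquad\min\{w\eta_z+\sigma\xi_z:\ z\in X,\ \xi_z\in I\}.
\]

\subsection{Overall algorithm}

Resolving each weight on stripes of width $\sqrt\eps$ would take about $k/\sqrt\eps$ subproblems. Instead, we treat each weight on wider stripes and let all weights of one sign share a single pass over narrower stripes. Let $\Delta$ and $\delta$ be the largest powers of two with
\[
\Delta\le\sqrt{k\eps},\qquad\delta\le\sqrt{\eps/k}.
\]
Then $\delta\le\Delta\le1$ and $\Delta\delta\le\eps$. A \emph{cell of width $s$} is a pair $(I,J)$ of closed dyadic intervals of length $s$, with $I\subseteq[0,1]$ and $J\subseteq[-1,2]$. Its \emph{tilt} $\sigma$ is the midpoint of $I$ minus the midpoint of $J$. Halving both intervals gives its four \emph{children}.

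\begin{algo}[Tilted bound tightening]\label{alg}\leavevmode
\begin{enumerate}[label=\textbf{Phase \arabic*.},leftmargin=*]
\item For each $w\in W$, start with the three cells of width $1$ as candidates. For $s=1,\frac12,\dots,\Delta$:
\begin{enumerate}[label=(\alph*)]
\item Solve $\Sub(I,w,\sigma)$ for every candidate $(I,J)$ with its tilt $\sigma$.
\item Keep a feasible candidate with answer $v$ if some $b\in J$ satisfies $q_{w,b}(v)\le q_{w,b}(v')+s^2$ for all points $v'$ returned in (a).
\item If $s>\Delta$, take the children of the kept cells as the next candidates.
\end{enumerate}
\item For each $w$ and each cell $(I,J)$ of width $\Delta$ kept for $w$, solve $\Sub(I,w,\sigma+2\Delta)$ and $\Sub(I,w,\sigma-2\Delta)$. Call the answers $v^-$ and $v^+$. The open interval $(\xi_{v^-},\xi_{v^+})$ is the \emph{gap} of $(w,I,J)$.
\item For each sign and each closed dyadic interval $I'$ of length $\delta$, consider the triples $(w,I,J)$ with $w$ of that sign whose gap contains $I'$. If there are any, choose one with largest $|w|$ and solve $\Sub(I',w,\sigma)$ with its tilt $\sigma$.
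\end{enumerate}
Return the set $Y$ of all points found.
\end{algo}

The test in (b) is a system of linear inequalities in the single variable $b$ and needs no access to $X$.

\begin{lemma}\label{lem:cells}
For each $w\in W$ and each width $s$, Phase~1 keeps $O(1/s)$ cells. For every contact $(w,b,p)$, one of them satisfies $(\xi_p,b)\in I\times J$.
\end{lemma}
\begin{proof}
On $I\times J$ we have $|\xi-b-\sigma|\le s$. For $b\in J$, the difference $q_{w,b}-(w\eta+\sigma\xi)$ therefore has oscillation at most $s^2$ on the stripe $\xi\in I$. If a candidate contains $(\xi_p,b)$, its answer $v$ thus satisfies $q_{w,b}(v)\le q_{w,b}(p)+s^2$, and it is kept. The second claim follows by induction.

For the first claim, let $(v,b)$ and $(v',b')$ pass the test for two kept cells. Adding their inequalities gives $(b-b')(\xi_v-\xi_{v'})\ge-2s^2$. If $\xi_v+b$ and $\xi_{v'}+b'$ differ by at most $s$, it follows that
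\[
(\xi_v-\xi_{v'})^2+(b-b')^2\le5s^2.
\]
So each interval of length $s$ contains the value $\xi_v+b$ for only $O(1)$ kept cells. All these values lie in $[-1,3]$.
\end{proof}

\begin{lemma}\label{lem:correct}
Every contact $\gamma=(w,b,p)$ with $w\in W$ satisfies $\min_YD_\gamma\le6\eps$.
\end{lemma}
\begin{proof}
Put $\sigma_p:=\xi_p-b$. Suppose that $v$ answers a subproblem whose stripe contains $p$ and whose objective is a positive multiple of $w\eta+\tau\xi$. With $u:=\xi_v-\xi_p$, optimality of $v$ and \eqref{eq:excess} give
\begin{equation}\label{eq:key}
0\le D_\gamma(v)\le(\sigma_p-\tau)u+\tfrac12u^2.
\end{equation}

Take a kept cell $(I,J)$ of width $\Delta$ containing $(\xi_p,b)$. Its tilt satisfies $|\sigma-\sigma_p|\le\Delta$. For $v=v^-$ we have $\sigma_p-\tau\in[-3\Delta,-\Delta]$ and $|u|\le\Delta$, so \eqref{eq:key} forces $u\le0$. Symmetrically, $u\ge0$ for $v=v^+$. If one of these two answers has $|u|\le\delta$, its excess is at most $3\Delta\delta+\delta^2/2\le4\eps$.

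Otherwise the gap contains a dyadic interval $I'\ni\xi_p$ of length $\delta$. Phase~3 then solves $\Sub(I',w_*,\sigma_*)$ for a triple $(w_*,I_*,J_*)$ with $w_*/w\ge1$. The two gaps intersect and lie in the interiors of $I$ and $I_*$, so $I_*=I$.

We claim that the two tilts are compatible. Divide the four objectives of Phase~2 by $|w|$ or $|w_*|$, respectively. They then have the same coefficient of $\eta$ and are minimized over the same set. A larger coefficient of $\xi$ cannot move a minimizer to the right. As the left end of each gap lies strictly to the left of the right end of the other, we obtain
\[
\frac{\sigma+2\Delta}{|w|}\ge\frac{\sigma_*-2\Delta}{|w_*|},
\qquad
\frac{\sigma_*+2\Delta}{|w_*|}\ge\frac{\sigma-2\Delta}{|w|}.
\]
Hence $\tau:=\sigma_*w/w_*$ satisfies $|\tau-\sigma|\le4\Delta$. By \eqref{eq:key}, the answer on $I'$ has excess at most $5\Delta\delta+\delta^2/2\le6\eps$.
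\end{proof}

\subsection{Cuts and polygonal domains}

The points found give the cuts, and the optimal values give an enclosing domain. Write
\[
N_\eps:=\sqrt{\log(1/\eps)/\eps}.
\]

\begin{theorem}\label{thm:upper}
Let $d=2$ and $r=1$. For every domain $X$, one can compute the following from $O(N_\eps)$ linear subproblems, solved in $O(\log(1/\eps))$ parallel rounds:
\begin{enumerate}[label=(\roman*)]
\item an $\eps$-generating set with $O(N_\eps)$ points;
\item a relaxation with $O(N_\eps)$ cuts and error at most $\eps$;
\item a polygonal domain $P\supseteq X$ with $O(N_\eps)$ vertices such that $E(P)$ has error at most $\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
After rescaling $\eps$, it suffices to achieve accuracy $O(\eps)$. Run Algorithm~\ref{alg} on each patch. By Lemma~\ref{lem:cells}, it solves $O(k/\Delta+1/\delta)=O(N_\eps)$ subproblems. Each width in Phase~1 takes one round, as does each later phase. Lemmas~\ref{lem:correct} and~\ref{lem:red} give (i), and Remark~\ref{rem:cuts} gives (ii).

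For (iii), consider one patch. Let $P_0$ consist of those points $z$ of the patch for which every solved subproblem whose stripe contains $z$ is feasible and has optimal value at most the objective value at $z$. Clearly $P_0$ contains the part of $X$ in the patch. For $z\in P_0$, every answer received is also a valid answer for $X\cup\{z\}$. The guarantee (i) therefore applies to $X\cup\{z\}$ with the same set $Y$, and
\[
h(z)\ge\min_Yh-O(\eps)\ge\min_Xh-O(\eps)
\]
for all test functions $h$. Let $P$ be the union of the closures of the sets $P_0$ over all patches. Then $E(P)$ has error $O(\eps)$.

It remains to count vertices. Outside the infeasible stripes, $P_0$ is the region between a lower and an upper piecewise affine function of $\xi$. Construct the lower one from the lower boundary of the patch by inserting the constraints with $w>0$ in order of decreasing stripe width. Each earlier stripe either contains the new one or misses its interior. The current function is therefore convex on that interior, and the new affine bound exceeds it on at most one interval. So each insertion adds at most four breakpoints, counting the ends of the stripe. The upper function is symmetric.

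Cutting at all breakpoints and stripe ends writes $P$ as a union of $O(N_\eps)$ points, segments, triangles, and convex quadrilaterals whose edges do not cross. This union can be triangulated without new vertices.
\end{proof}

\begin{remark}
If the Hessian is indefinite, the theorem applies to both $f$ and $-f$. Uniting the two generating sets gives, as in Remark~\ref{rem:cuts}, a polytope with $O(N_\eps)$ facets that contains the convex hull of the graph of $f$ over $X$ and lies within $O(\eps)$ of it.
\end{remark}

\section{Lower bounds}\label{sec:low}

We first examine orthogonal polygons and then show that no method improves on Theorem~\ref{thm:upper}.

\subsection{Special case: orthogonal polygons}

\begin{proposition}\label{prop:ortho}
Let $f=xy$ and $X=\{0\le y\le x\le1\}$. If $P\supseteq X$ is an orthogonal polygon with $n$ vertices or a union of $n$ axis-parallel rectangles, then $E(P)$ has error $\Omega(1/n)$. Moreover, the envelopes over $P$ and $X$ differ by $\Omega(1/n)$ at a point of $X$.
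\end{proposition}
\begin{proof}
The vertices use at most $4n$ coordinate values. So some interval $(a,a')\subseteq[\frac13,\frac23]$ of length $g=\Omega(1/n)$ contains none of them. The square $(a,a')^2$ meets $X$ and avoids the boundary of $P$. Hence $P$ contains its corner $(a,a')$, which has distance $g/\sqrt2$ from the convex set $X$.

The segment from this corner to $(1,0)$ crosses the diagonal with weight $\lambda=g/(1+g)$ on $(1,0)$. At the crossing, linear interpolation of $f$ falls below $f$ by $\lambda(1-\lambda)(1-a)a'=\Omega(g)$. The envelope over $X$ equals $f$ there, since the diagonal is a face of $X$ on which $f$ is convex.
\end{proof}

\subsection{A domain with curvature on many scales}

The next construction places strongly curved regions on $K\approx\log(1/\eps)$ scales. Each scale uses a fraction of about $1/K$ of a hypersurface, and its points are exposed by test functions of a weight specific to that scale.

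\begin{lemma}\label{lem:hard}
Let $r=1$ and $m=d-1$. There are a smooth graph $\Gamma\subseteq B$ over an $m$-cube, a finite set $Z\subseteq\Gamma$ with
\[
|Z|=\Omega\bigl(\eps^{-m/2}\sqrt{\log(1/\eps)}\bigr),
\]
pairwise disjoint sets $U_p\ni p$, and test functions $h_p$ for $p\in Z$, such that:
\begin{enumerate}[label=(\roman*)]
\item $h_p\ge h_p(p)$ on $\Gamma$, and $h_p\ge h_p(p)+3\eps$ on $\Gamma\setminus U_p$;
\item if $d=2$, every polygonal domain $P\supseteq Z$ with $E(P)$ within distance $\eps$ of $E(\Gamma)$ has $\Omega(|Z|)$ vertices.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Coordinates.} At an interior point of $B$, take coordinates $(\xi,\eta)$ along the eigenvectors of the Hessian, with $\eta$ belonging to the nonpositive eigenvalue. Choose a small unit for $\xi$ and a much smaller one for $\eta$. Then $[-2,2]^d\subseteq B$, the function $f$ is concave in $\eta$ on this cube, and for some $c_0>0$ all points of the cube satisfy
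\begin{equation}\label{eq:cone}
f(z)-f(p)-\nabla f(p)^\top(z-p)\ge c_0|\xi_z-\xi_p|^2
\quad\text{if }|\eta_z-\eta_p|\le|\xi_z-\xi_p|.
\end{equation}

\emph{Cores.} Let $\Lambda$ be the largest power of four such that $K:=\Lambda^m/4\le\frac18\log_2(1/\eps)$. Then $\Lambda^m=\Theta(\log(1/\eps))$. For $1\le j\le K$, divide $[0,1]^m$ into cubes of \emph{level $j$} with side $4^{-j}$. Such a cube $Q$, with center $c_Q$, has the \emph{core} $c_Q+[0,4^{-j}/\Lambda]^m$, which is itself a cube of a finer $4$-adic grid. Call $Q$ \emph{free} if its interior meets no core of a level $i<j$.

The cores of level $i$ meet the interiors of a fraction $\max\{\Lambda^{-m},4^{-(j-i)m}\}$ of the cubes of level $j$. These fractions sum to at most $\frac14+\frac13$, so at least $\frac5{12}$ of the cubes of each level are free. The cores of free cubes are pairwise disjoint and have total volume at least $\frac5{12}K\Lambda^{-m}=\frac5{48}$.

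\emph{The graph.} Fix a smooth function $\chi\ge0$ with compact support in $(-\frac12,\frac12)^m$ that equals $1$ on $[-\frac14,\frac14]^m$. Set
\[
\psi(\xi):=c_1\chi(\xi)\sum_{l=1}^m\sqrt{\Lambda^{-2}+\xi_l^2}.
\]
The sum is convex, and its value and gradient on the support of $\chi$ are bounded independently of $\Lambda$. For a small constant $c_1>0$, we thus have $0\le\psi\le1$, $|\nabla\psi|\le1$, and $\nabla^2\psi\succeq-I$. On $[0,1/\Lambda]^m$ we have $\nabla^2\psi\succeq c_2\Lambda I$ with $c_2:=2^{-3/2}c_1$. Define
\[
\Phi_j(\xi):=\sum_{i=1}^j8^{-i}\sum_{Q\text{ free of level }i}\psi\bigl(4^i(\xi-c_Q)\bigr),
\qquad\Phi:=\Phi_K,
\]
and let $\Gamma$ be the graph $\eta=\Phi(\xi)$ over $[0,1]^m$. The function $\Phi$ is $1$-Lipschitz and satisfies $0\le\Phi_j\le\Phi\le1$. Moreover, $\nabla^2\Phi_j\succeq-2^{j+1}I$. On the core of a free cube of level $j$,
\begin{equation}\label{eq:core}
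\Phi=\Phi_j\qquad\text{and}\qquad\nabla^2\Phi_j\succeq2^j(c_2\Lambda-1)I.
\end{equation}
Hence $G_j(\xi):=|\xi|^2+2^{-j}\Phi_j(\xi)$ is convex, with Hessian at least $c_2\Lambda I$ on these cores.

\emph{The points.} Let $s:=\sqrt{A\eps/\Lambda}$ for a large constant $A$. Every core has side at least $\eps^{1/4}/\Lambda$, which is much larger than $s$. Fill each core of a free cube with a maximal grid of cubes of side $2s$, and let $Z$ consist of the points of $\Gamma$ above their centers. Then $|Z|=\Omega(s^{-m})=\Omega(\Lambda^{m/2}\eps^{-m/2})$, as required. Put $U_p:=\{z:|\xi_z-\xi_p|<s\}$.

For $p\in Z$ of level $j$, define
\[
g_p(z):=f(z)-f(p)-\nabla f(p)^\top(z-p)
+c_02^{-j}\bigl(\eta_z-\eta_p-\nabla\Phi_j(\xi_p)^\top(\xi_z-\xi_p)\bigr).
\]
For $z\in\Gamma$, inequality \eqref{eq:cone}, together with $\eta_z\ge\Phi_j(\xi_z)$ and $\eta_p=\Phi_j(\xi_p)$, gives
\[
g_p(z)\ge c_0\bigl(G_j(\xi_z)-G_j(\xi_p)-\nabla G_j(\xi_p)^\top(\xi_z-\xi_p)\bigr).
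\]
The right-hand side is nonnegative and nondecreasing along rays from $\xi_p$. At distance $s$ it is at least $c_0c_2A\eps/2$. The function $g_p-f$ is affine, with gradient bounded independently of $A$ and $\eps$. Dropping the constant term of $g_p$ and dividing by a constant thus gives a test function $h_p$, which satisfies (i) if $A$ is large.

\emph{Polygonal domains.} Let $P$ be as in (ii). Then $P$ lies within distance $\eps$ of $\conv\Gamma$, and hence in $[-2,2]^2$. Also $g_p\ge-C\eps$ on $P$, with $C$ independent of $A$. Let $\ell(\xi):=\min\{\eta:(\xi,\eta)\in P\}$. Concavity in $\eta$ gives $g_p(\xi_p,\eta)\le c_02^{-j}(\eta-\eta_p)$, so
\[
\eta_p-C2^j\eps/c_0\le\ell(\xi_p)\le\eta_p.
\]
Take three consecutive points of $Z$ above one core. By \eqref{eq:core}, the second difference of their $\eta$-coordinates is at least $2^j(c_2\Lambda-1)(2s)^2\ge2c_2A2^j\eps$. For large $A$, the second difference of $\ell$ is therefore positive. Then $P$ has a vertex in the closed stripe spanned by the three points. Otherwise, all edges meeting this stripe would traverse it without meeting each other there, and $\ell$ would be affine on it. There are $\Omega(|Z|)$ disjoint stripes of this kind.
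\end{proof}

\begin{theorem}\label{thm:lower}
Let $d=2$ and $r=1$. For every sufficiently small $\eps$:
\begin{enumerate}[label=(\roman*)]
\item There is a smooth arc $X$ such that every polyhedral relaxation with error at most $\eps$ has $\Omega(N_\eps)$ cuts, and every polygonal domain $P\supseteq X$ for which $E(P)$ has error at most $\eps$ has $\Omega(N_\eps)$ vertices.
\item Every deterministic algorithm that accesses the domain only through subproblems and always returns a relaxation with error at most $\eps$ solves $\Omega(N_\eps)$ subproblems on some finite domain. This remains true if subproblems may have arbitrary objectives and side constraints.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), take $X=\Gamma$. The claim on $P$ is Lemma~\ref{lem:hard}(ii). Let $R$ be a polyhedral relaxation with error at most $\eps$. Its recession cone is the upward ray, so it is pointed. For each vertex of $R$, fix a point of $E(X)$ within distance $\eps$, and write it as a convex combination of points on or above the graph of $f$ over $X$.

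View $h_p=tf-\alpha^\top z$ as the linear function $t\zeta-\alpha^\top z$ on $\R^3$. At a vertex minimizing it over $R$, its value is at most $h_p(p)$. By Lemma~\ref{lem:hard}(i), the combination fixed for this vertex has weight at least $\frac23$ over $U_p$. Since the sets $U_p$ are disjoint, $R$ has at least $|Z|$ vertices. By Euler's formula, it needs $\Omega(|Z|)$ cuts.

For (ii), run the algorithm on $X=Z$. If it solves fewer than $|Z|$ subproblems, some $p\in Z$ is never returned. All answers are then also valid for $Z\setminus\{p\}$. The output contains $(p,f(p))$, which has distance at least $3\eps$ from $E(Z\setminus\{p\})$, a contradiction.
\end{proof}

Since $N=\Theta(N_\eps)$ is equivalent to $\eps=\Theta(\log N/N^2)$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give the rate stated in the introduction.

\section{Extension to higher dimensions}\label{sec:high}

We now allow any fixed $d\ge2$. The numbers of vertices and facets of a relaxation need no longer be comparable, so we treat generating sets and cuts separately.

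\subsection{Generating sets}

The main case is that of a single coordinate $\eta$. The narrow stripes of Phase~3 are now replaced by ellipsoids, which are again shared by all weights of one sign.

\begin{lemma}\label{lem:one}
On a patch of type $m=d-1$, there is a set $Y\subseteq X$ of size $O(\sqrt k\,\eps^{-m/2})$ with $\min_YD_\gamma\le6\eps$ for every normal contact $\gamma$.
\end{lemma}
\begin{proof}
For a normal contact $\gamma=(w,b,p)$, let
\[
S_\gamma:=\Bigl\{\textstyle\int\xi\,d\mu:\ \mu\text{ a finitely supported probability measure on }X,\ \int D_\gamma\,d\mu\le\eps\Bigr\}.
\]
This is a compact convex subset of $[0,1]^m$ containing $\xi_p$. By normality and Jensen's inequality, it lies within distance $2\sqrt\eps$ of $\xi_p$. John's theorem \cite{John} provides a point $c_\gamma$ and a possibly degenerate ellipsoid $M_\gamma$ centered at the origin with
\[
c_\gamma+M_\gamma\subseteq S_\gamma\subseteq c_\gamma+mM_\gamma.
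\]
Let $a_1,\dots,a_m\in[0,2\sqrt\eps]$ be its semi-axes. Call $\gamma$ \emph{large} if $a_1\cdots a_m\ge\eps^{m/2}/\sqrt k$, and \emph{small} otherwise.

\emph{Large contacts.} Fix a sign and process the weights of that sign in order of decreasing $|w|$. At each weight, select large contacts for as long as possible while keeping all selected sets $c_\gamma+\frac12M_\gamma$ disjoint, including those of earlier weights. By volume, $O(\sqrt k\,\eps^{-m/2})$ contacts are selected in total. For each of them, Carath\'eodory's theorem gives a measure $\mu_\gamma$ on at most $m+2$ points that witnesses $c_\gamma\in S_\gamma$. Add these points to $Y$.

For any large $\gamma$, there is a selected $\gamma'=(w',b',p')$ with $\theta:=w/w'\in(0,1]$ and $c_{\gamma'}+e/2\in S_\gamma$ for some $e\in M_{\gamma'}$. The function
\[
\ell:=D_\gamma-\theta D_{\gamma'}-\tfrac{1-\theta}2|\xi-\xi_{p'}|^2
\]
is an affine function of $\xi$ alone, because the quadratic terms and the terms in $\eta$ cancel. Since $\gamma'$ is normal,
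\[
\ell\le D_\gamma\le\ell+2D_{\gamma'}\qquad\text{on }X.
\]
Integrating, and using $D_\gamma\ge0$, gives $\ell\le\eps$ on $S_\gamma$ and $\ell\ge-2\eps$ on $S_{\gamma'}$. Therefore
\[
\ell(c_{\gamma'})=2\ell(c_{\gamma'}+e/2)-\ell(c_{\gamma'}+e)\le4\eps.
\]
It follows that $\int D_\gamma\,d\mu_{\gamma'}\le6\eps$, so some point of $Y$ has excess at most $6\eps$.

\emph{Small contacts.} For a small contact, let
\[
T_\gamma:=\{\beta\in\R^m:\ |\beta|\le1,\ |\beta^\top(\xi-\xi_p)|\le\eps\text{ for all }\xi\in S_\gamma\}.
\]
As $S_\gamma-\xi_p\subseteq2mM_\gamma$, this set contains an ellipsoid with semi-axes $\min\{1,\eps/(2ma_i)\}$. If none of these equals $1$, its volume is $\Omega(\sqrt k\,\eps^{m/2})$ because $\gamma$ is small. Otherwise its volume is $\Omega(\eps^{(m-1)/2})$, which implies the same bound since $k\eps\le1$.

For each weight separately, select a maximal family of small contacts with disjoint sets $b+\frac12T_\gamma\subseteq[-2,3]^m$, and add their points $p$ to $Y$. Each of the $2k$ weights contributes $O(\eps^{-m/2}/\sqrt k)$ points.

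Let $z\in X$. The measure with mass $\eps/(\eps+D_\gamma(z))$ at $z$ and the remaining mass at $p$ is admissible in the definition of $S_\gamma$. Hence
\[
|\beta^\top(\xi_z-\xi_p)|\le\eps+D_\gamma(z)\qquad(\beta\in T_\gamma).
\]
For any small $\gamma$, maximality gives a selected $\gamma'=(w,b',p')$ with $b-b'=(\beta'-\beta)/2$, where $\beta\in T_\gamma$ and $\beta'\in T_{\gamma'}$. By \eqref{eq:sym},
\[
D_\gamma(p')+D_{\gamma'}(p)\le\tfrac12\bigl(\eps+D_\gamma(p')\bigr)+\tfrac12\bigl(\eps+D_{\gamma'}(p)\bigr).
\]
Thus $D_\gamma(p')\le2\eps$.
\end{proof}

\begin{theorem}\label{thm:tri}
Under Assumption~\ref{ass}, let $n_f(\eps)$ be the least integer such that every domain has an $\eps$-generating set with at most $n_f(\eps)$ points. As $\eps\to0$,
\[
n_f(\eps)=
\begin{cases}
\Theta\bigl(\eps^{-d/2}\bigr),&r=0,\\[2pt]
\Theta\bigl(\eps^{-(d-1)/2}\sqrt{\log(1/\eps)}\bigr),&r=1,\\[2pt]
\Theta\bigl(\eps^{-(d-1)/2}\bigr),&r\ge2.
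\end{cases}
\]
\end{theorem}
\begin{proof}
For $r=1$, the upper bound follows from Lemmas~\ref{lem:patch}, \ref{lem:red}, and~\ref{lem:one}. For the lower bound, the set $Z$ of Lemma~\ref{lem:hard} has no proper $\eps$-generating subset.

For $r=0$, use patches of type $d$. Group the contacts by the cell containing $b+\xi_p$ in a grid of side $\sqrt\eps$, and take the point of one contact from each group. By \eqref{eq:sym} and the inequality $u^\top v\le\frac14|u+v|^2$, two contacts in one group satisfy $D_\gamma(p')=O(\eps)$. There are $O(\eps^{-d/2})$ groups, and Lemma~\ref{lem:red} applies. Conversely, $f$ is strongly convex. Its tangent planes show that no point can be omitted from a grid of spacing $C\sqrt\eps$ when $C$ is large.

For $r\ge2$, use patches of type $d-2$. Consider the normal contacts with $\|w\|_\infty=2^{-j}$. They fall into four classes, according to which coordinate of $w$ attains this norm and with which sign. In a class with $w_2$ fixed, put
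\[
u_\gamma:=(b,\,-2^{j/2}w_1),\qquad v_\gamma:=(\xi_p,\,2^{-j/2}\eta_{p,1}).
\]
The right-hand side of \eqref{eq:sym} equals $(u_\gamma-u_{\gamma'})^\top(v_\gamma-v_{\gamma'})$. We may therefore group the contacts by $u_\gamma+v_\gamma$ as before. The last coordinate of this vector ranges over an interval of length $3\cdot2^{-j/2}\ge\sqrt\eps$, so there are $O(2^{-j/2}\eps^{-(d-1)/2})$ groups. The other classes are symmetric, and summing over $j$ gives the upper bound. Conversely, take $\Omega(\eps^{-(d-1)/2})$ points on a fixed sphere in $B$ with mutual distances at least $C\sqrt\eps$. Linear test functions show that none can be omitted.
\end{proof}

The same number of points suffices to convexify all bilinear terms simultaneously.

\begin{corollary}
Fix $d\ge2$ and let $F(z):=(z,(z_iz_j)_{i<j})$. Every domain $X\subseteq[0,1]^d$ has a subset $Y$ of size $O(\eps^{-(d-1)/2}\sqrt{\log(1/\eps)})$ such that $\conv F(X)$ lies within distance $\eps$ of $\conv F(Y)$. This order is optimal.
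\end{corollary}
\begin{proof}
The quadratic part of a linear function of $F$ has trace zero, so it vanishes or has a negative eigenvalue. Near each traceless form of unit norm, one choice of coordinates and of $L$ gives \eqref{eq:patch} with $m=d-1$. By compactness and scaling, finitely many choices cover all traceless forms of bounded norm. The set in Lemma~\ref{lem:one} depends only on $X$, $\eps$, and the coordinates. Take the union over these choices and apply Lemma~\ref{lem:red}. For optimality, apply Theorem~\ref{thm:tri} to $f=-\sum_{i<j}z_iz_j$, which has $r=1$.
\end{proof}

\subsection{Cuts in the original variables}

Cuts must be nearly tight on entire faces of $E(X)$, and not only at points of the graph. We achieve this by intersecting the faces with logarithmically many vertical translates of the graph. The following lemma handles one translate.

\begin{lemma}\label{lem:classes}
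Let $f$ be quadratic with $r\ge1$, and let $X'$ be a domain. Consider the pairs $(h,p)$ of a test function $h$ and a point $p\in X'$ with $h(p)\le\min_{X'}h+2\eps$. They can be divided into $O(k\eps^{-(d-1)/2})$ classes such that $h'(p)\le h'(p')+O(\eps)$ whenever $(h,p)$ and $(h',p')$ lie in one class.
\end{lemma}
\begin{proof}
View $B$ as a patch of type $d-1$. Associate with $(h,p)$ the triple $(w,b,p)$ from \eqref{eq:dom}; that inequality does not need optimality of $p$. If $|w|\le\eps$, replace $w$ by $0$ and set $\theta:=1$. Otherwise apply \eqref{eq:shrink} with $\theta\in(\frac12,1]$ such that $\theta|w|$ is a power of two. The resulting triple $\gamma$ has one of $O(k)$ weights and satisfies
\[
D_\gamma(z)\ge\tfrac\theta L\bigl(h(z)-h(p)\bigr)-\eps\ge-O(\eps)\qquad(z\in X').
\]
Classify the triples by their weight and by the cell containing $b+\xi_p$ in a grid of side $\sqrt\eps$. Within a class, \eqref{eq:sym} gives $D_\gamma(p')+D_{\gamma'}(p)\le O(\eps)$. Hence $D_{\gamma'}(p)\le O(\eps)$, which proves the claim.
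\end{proof}

\begin{theorem}\label{thm:cuts}
Let $f$ be quadratic with $r\ge1$. Every domain has a relaxation with error at most $\eps$ and $O(\eps^{-(d-1)/2}\log^2(1/\eps))$ cuts. The exponent $(d-1)/2$ cannot be lowered.
\end{theorem}
\begin{proof}
Write $E:=E(X)$. For a unit vector $u=(-\alpha,t)$ with $t\ge0$, let $\ell_u(a):=u^\top a-\min_{a'\in E}u^\top a'$. Let $\mathcal L$ consist of $-\eps$ and of all numbers $\pm(7/6)^j$, $j\in\mathbb Z$, with absolute value in $[\eps/2,\,3\max_B|f|]$. Then $|\mathcal L|=O(k)$.

\emph{The cuts.} For $\rho\in\mathcal L$, let $X_\rho:=\{z\in B:(z,f(z)-\rho)\in E\}$. Call $(u,z)$ a \emph{$\rho$-pair} if $z\in X_\rho$ and $\ell_u(z,f(z)-\rho)\le2\eps$. Then $z$ minimizes the test function belonging to $u$ over $X_\rho$ up to $2\eps$. Divide the $\rho$-pairs into classes by Lemma~\ref{lem:classes}. Split each class into $O(1)$ parts such that, within a part, all directions have mutual inner products at least $\frac12$, and either all or none of them have $t=0$. From each part choose one pair $(u',z')$ and impose the valid cut $\ell_{u'}\ge0$. This gives $O(k^2\eps^{-(d-1)/2})$ cuts. Every pair $(u,z)$ in the same part satisfies
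\begin{equation}\label{eq:tight}
\ell_{u'}(z,f(z)-\rho)=O(\eps).
\end{equation}

\emph{The error.} Let $v\notin E$ satisfy all cuts. Let $a$ be its nearest point in $E$, and put $u:=(a-v)/|a-v|$. Then $t\ge0$ and $\ell_u(a)=0$. We can write $a=\bar a+(0,s)$ with $s\ge0$ and $ts=0$, where $\bar a$ is a convex combination of graph points over $X$ at which $\ell_u$ vanishes. Let $g$ be one of these graph points, and define
\[
a_\beta=(z_\beta,\zeta_\beta):=(1-\beta)g+\beta\bar a,
\qquad\varphi(\beta):=f(z_\beta)-\zeta_\beta.
\]
The polynomial $\varphi$ has degree at most two and vanishes at $0$, so $\varphi(1)=3\bigl(\varphi(\frac23)-\varphi(\frac13)\bigr)$. The interval $\varphi([\frac13,1])$ thus has length at least $|\varphi(1)|/3$. Besides $\varphi(1)$, it therefore contains $\frac56\varphi(1)$ or $\frac76\varphi(1)$.

If $|\varphi(1)|>\eps$, it follows that $\rho:=\varphi(\beta)$ belongs to $\mathcal L$ for some $\beta\in[\frac13,1]$. Otherwise take $\beta:=1$ and $\rho:=-\eps$. In both cases, $(z_\beta,f(z_\beta)-\rho)$ lies above $a_\beta$ by an amount in $[0,2\eps]$, so $(u,z_\beta)$ is a $\rho$-pair. Let $u'$ be the direction chosen from its part. By \eqref{eq:tight} and $\ell_{u'}(g)\ge0$,
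\[
\ell_{u'}(\bar a)\le3\,\ell_{u'}(a_\beta)=O(\eps).
\]
Since $t's=0$, we have $\ell_{u'}(a)=\ell_{u'}(\bar a)$. Finally,
\[
0\le\ell_{u'}(v)=\ell_{u'}(a)-|a-v|\,u^\top u'\le O(\eps)-\tfrac12|a-v|.
\]
The error is thus $O(\eps)$, and rescaling $\eps$ proves the upper bound.

If $X$ is a ball, a sufficiently high horizontal section of the relaxation approximates this ball within $\eps$. That is well known to require $\Omega(\eps^{-(d-1)/2})$ inequalities; see \cite[Section~1]{AFM}.
\end{proof}

\section{Conclusion}

For a bilinear term over an arbitrary compact domain in a fixed box, subproblems, cuts, and polygon vertices all lead to the same optimal worst-case Hausdorff error $\Theta(\log N/N^2)$. Compared with orthogonal polygons, tilted bound tightening reduces the worst-case size for a given accuracy to roughly its square root. In higher dimensions, the number of generating points is governed by whether the Hessian has zero, one, or several nonpositive eigenvalues.

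Several questions remain. Our algorithm assumes exact subproblem solutions, and we have neither optimized its constants nor tested it numerically. A version that works with dual bounds from interrupted solves would be useful in practice. For $d\ge3$, the exact power of the logarithm in Theorem~\ref{thm:cuts} is left open, as is the optimal number of subproblems.

\end{document}
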